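\documentclass[runningheads]{llncs}
\usepackage{amsfonts,amsmath,amssymb}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\begin{document}
\title{Tight Bounds on the Depth of Decision Trees for Decision Tables from Closed Classes with Unbounded Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Decision Trees for Closed Classes with Unbounded Alphabets}
\institute{}
\maketitle

\begin{abstract}
In this paper, we study closed classes of decision tables without the usual assumption that the number of attribute values is bounded over the class. Suppose that every table with $m$ columns from a class has a deterministic decision tree of depth less than $m$. We prove that depth $O(m^2\log(1+n/m^2))$ then suffices for every table with $n$ columns from this class. We construct classes showing that this bound is tight up to an absolute constant for all $m\ge3$ and $n\ge1$, even if the nondeterministic depth is at most one. We also show that limited complexity measures admit exactly six types of relationships among the complexities of tables, deterministic trees, and nondeterministic trees, in place of the five known for a fixed alphabet. Finally, we find, up to an absolute constant, how the worst-case deterministic depth depends on the alphabet size when the nondeterministic depth on the class is at most $r\ge2$.
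\end{abstract}

\section{Introduction}\label{S1}

In this paper, we find how far the comparative analysis of decision trees for tables from closed classes extends when the number of attribute values is not bounded.

A decision table describes a search problem. One of its rows is hidden, we may ask for the entry of this row in any column, and we must name one of the decisions attached to the row. A deterministic decision tree is an adaptive strategy for this problem. A nondeterministic decision tree is a system of true rules covering all rows. A class of tables is closed if we do not leave it by removing, permuting, or duplicating columns, or by changing decisions.

Ostonov and Moshkov \cite{OM}, extending \cite{M05a}, compared three parameters on a closed class: the complexity of a table and the minimum complexities of deterministic and nondeterministic trees for it. They assumed that all entries in the class belong to one alphabet of size $k$. They found seven types $T_1,\ldots,T_7$ of relationships among the parameters, of which five are possible for limited complexity measures such as the depth. The main step from seven to five is the exclusion of $T_4$. For the depth, it rests on the following estimate \cite[proof of Lemma~8]{OM}: if the nondeterministic depth is at most $r$ on the class, then each table with $n$ columns has a deterministic tree of depth at most
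\begin{equation}\label{old}
(r+1)^2\log_2(kn).
\end{equation}

Related quantitative results also fix the alphabet. For the tables generated by an infinite information system, the worst-case deterministic depth is $\Theta(\log n)$ or $n$, according to whether the nondeterministic depth is bounded (see \cite{M05} and, for the binary case, \cite{DM}). The growth of the deterministic complexity as a function of the nondeterministic one was studied in \cite{OM2}. In learning theory, the parameter $r$ is known as the star number \cite{H24,HY}. Recently, Zhou, Rong, and Lin \cite{ZRL} studied the cost of queries and the worst-case depth for a fixed star number.

We first observe that $k$ cannot be removed from (\ref{old}). There is a closed class with $r=1$ that contains, for each $n$, a table with $n$ columns and deterministic depth $n$. This class realizes the excluded type $T_4$. Thus, without a bound on the alphabet, short rules do not imply shallow trees, and another criterion is needed.

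We prove that it is enough to save one query at one size. If all tables with $m$ columns from a class have depth less than $m$, then all its tables with $n$ columns have depth $O(m^2\log(1+n/m^2))$, whatever the alphabets are. Our main construction gives a matching lower bound for all $m\ge3$ and all $n$. The quadratic coefficient of $\log n$ is specific to unbounded alphabets: for a fixed $k$, the same hypothesis gives $O(m\log(kn))$. We also prove that an unbounded worst-case depth is always greater than $\log_2 n$, although one answer may now carry any number of bits. Finally, for $r\ge2$, we replace (\ref{old}) by a bound that is tight in all three parameters.

Several of our tools are known. Lemma~\ref{color} is a form of the many-valued Sauer--Shelah lemma \cite{KM,St}. Lemma~\ref{patterns} starts from the classical first-moment estimate for increasing subsequences \cite{Ha}. The use of the minimax theorem in Sect.~\ref{S6} follows the local-to-global argument for tournaments in \cite{HLNT}. That section also joins two sets of rows, each constant on the columns chosen for the other, and a similar step appears in \cite{HS}. The upper bound in Theorem~\ref{th4} applies backward analysis \cite{Se} to the algorithm of \cite{CAL}; see \cite{ZRL} for a related deletion argument. In that theorem, we claim as new only the tight dependence on $k$.

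The rest of the paper is arranged as follows. Section~\ref{S2} contains definitions and Sect.~\ref{S3} the main results. In Sects.~\ref{S4}--\ref{S6}, we prove bounds for individual tables. The theorems are proved in Sects.~\ref{S7} and \ref{S8}, and Sect.~\ref{S9} concludes.

\section{Basic Definitions}\label{S2}

We use the notions of \cite{OM}, except that a class need not have a common alphabet. All logarithms written $\log$ are binary.

\subsection{Decision Tables and Closed Classes}

Let $\mathbb N=\{0,1,2,\ldots\}$, and let $F$ be a set of attributes. In our examples, $F$ is infinite.

\begin{definition}
For $k\ge2$, the set $\M_k(F)$ consists of the nonempty rectangular tables with entries from $\{0,\ldots,k-1\}$ and distinct rows in which each column carries an attribute from $F$ and each row carries a nonempty finite set of decisions from $\mathbb N$. Columns with the same attribute must be equal.
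\end{definition}

We denote by $\Delta(T)$ the set of rows of a table $T$. The \emph{closure} $[T]$ consists of all tables obtainable from $T$ by removing, permuting, and duplicating columns and by changing the sets of decisions. When a removal makes several rows equal, only the first of them is kept.

\begin{definition}
A closed class is a nonempty set $\C\subseteq\bigcup_{k\ge2}\M_k(F)$ such that $[T]\subseteq\C$ for each $T\in\C$. It has a bounded alphabet if $\C\subseteq\M_k(F)$ for some $k$.
\end{definition}

\subsection{Decision Trees and Complexity Measures}

In a \emph{deterministic decision tree} for $T$, each nonterminal node queries a column of $T$, and the edges leaving it carry different values. Each row must follow a path to a terminal node labeled with one of its decisions.

A \emph{nondeterministic decision tree} for $T$ is given by a finite set of paths, each consisting of a sequence of conditions ``column $=$ value'' and a decision. Each row must satisfy the conditions of some path, and the decision of a path must be attached to every row that satisfies its conditions.

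\begin{definition}
A complexity measure is a map $\psi$ from the set of words over $F$, including the empty word $\lambda$, to $\mathbb N$. It is limited if $\psi$ is subadditive under concatenation, does not increase when letters are deleted, and is at least the length of the word. The length itself is a limited measure, called the depth and denoted by $h$.
\end{definition}

The complexity of a tree is the maximum of $\psi$ over the words of attributes read along its paths. We denote by $\psi^d(T)$ and $\psi^a(T)$ the minimum complexities of deterministic and nondeterministic trees for $T$, and by $\psi^i(T)$ the value of $\psi$ on the word formed by the attributes of all columns of $T$. Then $\psi^a(T)\le\psi^d(T)\le\psi^i(T)$.

\subsection{Types of T-Pairs}

A \emph{t-pair} $(\C,\psi)$ consists of a closed class and a complexity measure. It is \emph{limited} if $\psi$ is limited. For $b,c\in\{i,d,a\}$, consider the partial functions
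\begin{align*}
\U^{bc}_{\C\psi}(n)&=\max\{\psi^b(T):T\in\C,\ \psi^c(T)\le n\},\\
\mathcal L^{bc}_{\C\psi}(n)&=\min\{\psi^b(T):T\in\C,\ \psi^c(T)\ge n\}.
\end{align*}
We abbreviate $\U^{di}_{\C h}$ to $\U_\C$. Thus $\U_\C(n)$ is the worst-case deterministic depth of tables from $\C$ with at most $n$ columns.

A partial function $g$ with a finite domain has type $\epsilon$. If the domain is infinite, then $g$ has type
\begin{itemize}
\item $\alpha$ if it is bounded;
\item $\beta$ if it is unbounded and $g(n)\ge n$ for only finitely many $n$;
\item $\gamma$ if each of $g(n)\ge n$ and $g(n)\le n$ holds for infinitely many $n$;
\item $\delta$ if $g(n)\le n$ for only finitely many $n$.
\end{itemize}

The \emph{type of a t-pair} is the tuple of types of its $18$ functions. By Theorems 1 and 2 of \cite{OM}, t-pairs with bounded alphabets have exactly seven types $T_1,\ldots,T_7$. The limited ones have exactly the types $T_2,T_3,T_5,T_6,T_7$, and each of these is realized with $\psi=h$. The seven types are distinguished by four of the functions:
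\[
\begin{array}{|c|ccccccc|}
\hline
 &T_1&T_2&T_3&T_4&T_5&T_6&T_7\\ \hline
\U^{ii}_{\C\psi}&\alpha&\gamma&\gamma&\gamma&\gamma&\gamma&\gamma\\
\U^{di}_{\C\psi}&\alpha&\alpha&\beta&\gamma&\gamma&\gamma&\gamma\\
\U^{ai}_{\C\psi}&\alpha&\alpha&\alpha&\alpha&\gamma&\gamma&\gamma\\
\U^{da}_{\C\psi}&\alpha&\alpha&\epsilon&\epsilon&\gamma&\delta&\epsilon\\ \hline
\end{array}
\]

\section{Main Results}\label{S3}

The first theorem determines how much follows from saving one query.

\begin{theorem}\label{th1}
(a) If $\C$ is a closed class, $m\ge2$, and $\U_\C(m)<m$, then, for all $n\ge1$,
\[
\U_\C(n)\le18\,m^2\log(1+n/m^2).
\]

(b) There is an absolute constant $c_0>0$ with the following property. For each $m\ge3$, there is a closed class $\C$ such that $h^a\le1$ on $\C$, $\U_\C(m)<m$, and, for all $n\ge1$,
\[
\U_\C(n)\ge c_0\,m^2\log(1+n/m^2).
\]
\end{theorem}

The second theorem excludes growth between constant and logarithmic.

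\begin{theorem}\label{th2}
Let $\C$ be a closed class. If $\U_\C(n_0)\le\log n_0$ for some $n_0\ge1$, then $h^d\le4(\log n_0+2)^4$ on $\C$. Moreover, exactly one of the following statements holds:

(a) $\U_\C$ is bounded.

(b) $\U_\C(n)=O(\log n)$, and $\U_\C(n)\ge\lfloor\log n\rfloor+1$ for all $n\ge1$.

(c) $\U_\C(n)=n$ for all $n\ge1$.
\end{theorem}

The lower bound in (b) is attained for all $n$ by the class generated by the \emph{threshold tables}, whose rows are $1^j0^{n-j}$, $0\le j\le n$.

\begin{theorem}\label{th3}
The type of any limited t-pair belongs to $\{T_2,\ldots,T_7\}$, and each of these six types is realized with the depth. The type $T_4$ is realized by a class $\C$ with an unbounded alphabet such that $h^a\le1$ on $\C$ and $\U_\C(n)=n$ for all $n\ge1$. Each limited t-pair $(\C,\psi)$ of type $T_3$ satisfies $\U^{di}_{\C\psi}(n)=\Theta(\log n)$.
\end{theorem}

The last theorem gives the best possible form of (\ref{old}). Let $H(r,k,n)$ be the maximum of $h^d(T)$ over the tables $T$ with at most $n$ columns and entries from $\{0,\ldots,k-1\}$ such that $h^a\le r$ on $[T]$.

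\begin{theorem}\label{th4}
Let $2\le r\le n$ and $k\ge2$. Put $\Lambda=\log(2n/r)$ and $K=\log k$. Then, with absolute constants,
\[
H(r,k,n)=\Theta\left(\min\left\{n,\ r\Lambda+\frac{rK}{\log(2+K/\Lambda)}\right\}\right).
\]
\end{theorem}

In particular, for a fixed $r\ge2$, depth $\Omega(n)$ is possible exactly when $\log k=\Omega(n\log n)$.

\section{Upper Bound on the Depth}\label{S4}

Fix a table $T$. Sets of rows are always assumed to be nonempty.

\begin{definition}
For a set $X$ of rows and a set $A$ of columns, $D(X,A)$ is the minimum depth of a deterministic tree that queries only columns from $A$ and finds, for each row from $X$, its entries in all columns from $A$. The set $A$ is evasive on $X$ if $D(X,A)=|A|$. It is evasive in $T$ if it is evasive on $\Delta(T)$.
\end{definition}

In this section, we prove the following statement.

\begin{proposition}\label{upper}
Let $m\ge2$, and let $T$ be a table with $n$ columns in which no set of $m$ columns is evasive. Then $h^d(T)\le18m^2\log(1+n/m^2)$.
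\end{proposition}

We begin with some elementary facts.

\begin{lemma}\label{basic}
(a) If $Y\subseteq X$, then $D(Y,A)\le D(X,A)\le|A|$. Columns constant on $X$ can be added to or removed from $A$ without changing $D(X,A)$. Subsets of evasive sets are evasive.

(b) If $D(X,A)>0$, then there is $v\in A$ such that $D(Y,A)\le D(X,A)-1$ for every $Y\subseteq X$ on which $v$ is constant.

(c) For a closed class $\C$ and $n\ge1$, $\U_\C(n)$ is the maximum of $D(\Delta(T),A)$ over $T\in\C$ and sets $A$ of at most $n$ columns of $T$. Hence $\U_\C(m)<m$ if and only if no table from $\C$ has an evasive set of $m$ columns.

(d) We have $h^a\le r$ on $[T]$ if and only if, for each row $x$ and each set $A$ of columns, there is $B\subseteq A$ with $|B|\le r$ such that every row agreeing with $x$ on $B$ agrees with $x$ on $A$.
\end{lemma}

\begin{proof}
The first two claims in (a) are immediate. The third follows from $D(X,A)\le D(X,B)+|A\setminus B|$ for $B\subseteq A$. In (b), take the first query of an optimal tree. For (c) and (d), note that permutation and duplication of columns change neither $h^d$ nor $h^a$. Among the tables obtained by keeping the columns from $A$ and changing decisions, both parameters are largest when different rows have disjoint sets of decisions. A tree must then find all entries of the row in $A$.
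\qed\end{proof}

\begin{lemma}\label{color}
Let $S$ be a finite set, $C$ a finite set of colors, $c\in C$, and $\F$ a family of subsets of $S$. Let a coloring $\chi_A:A\to C$ be given for each $A\in\F$. For a uniformly random $\chi:S\to C$,
\[
\Pr[\chi|_A=\chi_A\text{ for some }A\in\F]\ \ge\ \Pr[\chi|_A\equiv c\text{ for some }A\in\F].
\]
\end{lemma}

\begin{proof}
Fix $s\in S$ and replace $\chi_A(s)$ by $c$ for all $A\ni s$. It suffices to show that this does not increase the left-hand side, since we can then treat all $s$ in turn.

Condition on the values of $\chi$ outside $s$. If some $A\not\ni s$ is matched, the conditional probability is $1$ before and after the change. If no $A$ is matched outside $s$, it is $0$ before and after. In the remaining case, it is at least $1/|C|$ before and exactly $1/|C|$ after.
\qed\end{proof}

Suppose that the columns have nonnegative weights. For a set $Y$ of rows, let $\mu(Y)$ be the total weight of the columns that are not constant on $Y$. A deterministic tree splits a set $X$ of rows into \emph{parts}, according to the terminal node reached.

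\begin{lemma}\label{halving}
Let $m\ge2$, and let no set of $m$ columns be evasive on $X$. For any weights, there is a tree of depth at most $16m^2$ that splits $X$ into parts $Y$ with $\mu(Y)\le\mu(X)/2$.
\end{lemma}

\begin{proof}
The case $\mu(X)=0$ is trivial. So we may assume that the weights form a probability distribution on the columns that are not constant on $X$. Put $N=16m^2$ and suppose that there is no such tree. By backward induction, there is a deterministic adversary that answers any $N$ or fewer successive queries so that the set $Y\subseteq X$ of rows consistent with the answers has $\mu(Y)>1/2$.

Draw columns $v_1,\ldots,v_N$ independently from the distribution. Independently of them, choose a uniformly random coloring $\chi:\{1,\ldots,N\}\to\{1,\ldots,m\}$, and put $Q_j=\chi^{-1}(j)$. Present to the adversary the columns indexed by $Q_1$, then those indexed by $Q_2$, and so on up to $Q_{m-1}$, each group in increasing order of indices. Let $X_0=X$, and let $X_j$ be the set of consistent rows after the $j$th group. Denote by $E$ the event that no column $v_s$ with $s\in Q_m$ is constant on $X_{m-1}$. We estimate its probability in two ways.

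First, fix $\chi$ and the columns with indices outside $Q_m$. This fixes $X_{m-1}$. The remaining columns are independent, and each is nonconstant on $X_{m-1}$ with probability greater than $1/2$. By Jensen's inequality,
\begin{equation}\label{low}
\Pr E\ \ge\ \mathbb E\,2^{-|Q_m|}\ \ge\ 2^{-16m}.
\end{equation}

Second, fix $v_1,\ldots,v_N$. For a set $A$ of indices, write $D(Y,A)$ for $D(Y,\{v_s:s\in A\})$. For $0\le j\le m-1$, let $\F_j$ be the family of sets $A$ of indices such that
\[
A\cap(Q_1\cup\cdots\cup Q_j)=\varnothing,\qquad |A|=m-j,\qquad D(X_j,A)<m-j.
\]
Let $E_j$ be the event that $Q_m$ contains a member of $\F_j$. By the hypothesis, $\F_0$ consists of all sets of $m$ indices, so $E_0$ is the event $|Q_m|\ge m$. The event $E_{m-1}$ is the complement of $E$.

We claim that $\Pr E_{j+1}\ge\Pr E_j$ for $j\le m-2$. Condition on $Q_1,\ldots,Q_j$. This fixes $X_j$ and $\F_j$, and the other indices are colored uniformly and independently with $j+1,\ldots,m$. Each $A\in\F_j$ contains an index $s$ such that
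\[
D(Y,A\setminus\{s\})<m-j-1\quad\text{whenever $Y\subseteq X_j$ and $v_s$ is constant on $Y$.}
\]
Indeed, any $s\in A$ will do if $D(X_j,A)=0$, and otherwise we use Lemma~\ref{basic}(a,b). Let $\chi_A$ give color $j+1$ to this $s$ and color $m$ to the rest of $A$. If $\chi|_A=\chi_A$, then $v_s$ is constant on $X_{j+1}$, so $A\setminus\{s\}$ belongs to $\F_{j+1}$ and lies in $Q_m$. Thus $E_{j+1}$ occurs. Lemma~\ref{color} with $c=m$ now proves the claim.

It follows that
\[
\Pr E\le\Pr[|Q_m|<m]\le16^m\,\mathbb E\,16^{-|Q_m|}
=16^m\Bigl(1-\frac{15}{16m}\Bigr)^{N}\le(16e^{-15})^m.
\]
Since $e^{15}>2^{20}$, this contradicts (\ref{low}).
\qed\end{proof}

\begin{proof}[of Proposition~\ref{upper}]
Put $y=n/m^2$. Give each column weight $1$ and apply Lemma~\ref{halving} successively $\lfloor\log(1+y)\rfloor$ times. Its hypothesis passes to the parts by Lemma~\ref{basic}(a). On each resulting part, the number of nonconstant columns is at most
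\[
\frac{2n}{1+y}=2m^2\frac{y}{1+y}\le2m^2\log(1+y).
\]
Querying all of them identifies the row.
\qed\end{proof}

\section{Lower Bound on the Depth}\label{S5}

In this section, we show that Proposition~\ref{upper} is tight.

\begin{proposition}\label{lower}
There is an absolute constant $c_0>0$ such that, for all $m\ge3$ and $n\ge1$, some table $T$ with at most $n$ columns has the following properties: $h^a\le1$ on $[T]$, no set of $m$ columns is evasive in $T$, and $h^d(T)\ge c_0m^2\log(1+n/m^2)$.
\end{proposition}

\subsection{Tables of Rankings}

Let $V$ be a finite nonempty set. A \emph{ranking procedure} on $V$ is a deterministic procedure that works in rounds. Initially, all elements are unranked. In round $s$, the procedure is handed an arbitrary unranked element. It gives rank $s$ to this element and possibly to other unranked elements. Its \emph{state} after $t$ rounds is the function $x:V\to\{1,\ldots,t,\infty\}$ of ranks, where $\infty$ marks the unranked elements. The procedure \emph{lasts $t$ rounds} if, whichever elements it is handed, it performs $t$ rounds and still leaves an unranked element.

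\begin{definition}
Let a ranking procedure $P$ last $t$ rounds. From each possible state after $t$ rounds, form two completions: replace all values $\infty$ by $t+1$, or replace all of them by $t+2$. The table $T(P,t)$ has a row for each completion $x$ and a column for each $v\in V$. The entry in their intersection is a number encoding the restriction of $x$ to the set $\{v'\in V:x(v')\le x(v)\}$. Different rows carry disjoint sets of decisions.
\end{definition}

The rows are distinct, since the entry of $x$ in a column of maximum rank encodes the whole of $x$. Within each column, we use the codes $0,1,2,\ldots$, so the alphabet is no larger than the number of rows.

A tuple $(v_1,\ldots,v_q)$ of distinct elements is \emph{avoided} by $P$ if no state $x$ satisfies $x(v_1)<\cdots<x(v_q)$. Then no completion satisfies these inequalities either.

\begin{lemma}\label{rank}
Let $T=T(P,t)$. Then

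(a) $h^a\le1$ on $[T]$.

(b) If some ordering of a set $A\subseteq V$ is avoided by $P$, then $A$ is not evasive in $T$.

(c) $h^d(T)\ge t+1$.
\end{lemma}

\begin{proof}
If a row $y$ has the same entry as $x$ in a column $v$, then it has the same entry as $x$ in every column $v'$ with $x(v')\le x(v)$. To obtain (a), apply Lemma~\ref{basic}(d) with $B$ consisting of an element of $A$ on which $x$ is largest.

(b) Query the columns in the avoided order $v_1,\ldots,v_q$, skipping those whose entries are already determined. For each row $x$, there is $j$ with $x(v_{j+1})\le x(v_j)$, and then $v_{j+1}$ is skipped.

(c) Consider a tree of depth at most $t$, and answer its queries as follows. If the queried column $v$ is unranked, first hand it to $P$. Then return the code of the restriction of the current state $x$ to $\{v':x(v')\le x(v)\}$. Later rounds do not change this restriction. When the tree stops, run further rounds until there have been $t$ in total. The two completions of the resulting state are different rows consistent with all answers. So the tree is not a decision tree for $T$.
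\qed\end{proof}

\begin{example}\label{ex}
Let $|V|=n$, and let $P$ rank only the element it is handed. Then $P$ lasts $n-1$ rounds. The table $T=T(P,n-1)$ has $n$ columns and $h^d(T)=n$, although $h^a\le1$ on $[T]$.
\end{example}

We now need a procedure that lasts long and avoids some ordering of every set of $m$ elements.

\subsection{The Basic Procedure}

Let $p\ge128$. Let $b$ and $w$ be powers of two such that
\begin{equation}\label{par}
p^2/32<b\le p^2/16,\qquad 2b\le w\le b^2,
\end{equation}
and let $W=\{0,\ldots,w-1\}$.

\begin{lemma}\label{patterns}
One can choose an ordering of each $p$-element subset of $W$, called a pattern, so that every sequence of $b$ distinct elements of $W$ contains fewer than $b/4$ patterns as subsequences.
\end{lemma}

\begin{proof}
Choose the orderings uniformly and independently. A fixed sequence has $\binom bp$ subsequences of length $p$. Each is a pattern with probability $1/p!$, independently of the others. We have
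\[
\binom bp\frac1{p!}\le\frac{b^p}{(p!)^2}\le\Bigl(\frac{e^2b}{p^2}\Bigr)^p\le2^{-p}.
\]
By the union bound over sets of $b/4$ subsequences, the sequence contains at least $b/4$ patterns with probability at most $2^{-pb/4}$. There are at most $w^b\le p^{4b}$ sequences, and $p^{4b}2^{-pb/4}=(p^{16}2^{-p})^{b/4}<1$ for $p\ge128$.
\qed\end{proof}

Fix such patterns. The \emph{basic procedure} on $W$ maintains an interval $I$ that contains all unranked elements. Initially, $I=W$. In each round, it ranks the element it is handed. Then it applies the following rules as long as one of them is applicable, always preferring (R1) and making choices by a fixed convention. All elements ranked during the round get the same rank.

\begin{description}
\item[(R1)] If $I$ contains $b$ ranked elements, split it into its left and right halves. Replace $I$ by a half with at most $b/2$ ranked elements, and rank all unranked elements of the other half. If now $|I|=b$, rank all unranked elements except one, the \emph{survivor}, and terminate the procedure.
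\item[(R2)] If a pattern $(u_1,\ldots,u_p)$ lies in $I$ and the current ranks satisfy $x(u_1)<\cdots<x(u_{p-1})<x(u_p)=\infty$, then rank $u_p$.
\end{description}

Before termination, elements of the current interval are ranked one at a time. Since (R1) has priority, their number does not exceed $b$.

\begin{lemma}\label{proc}
(a) The basic procedure does not terminate before round $(b/4)\log(w/b)$.

(b) It avoids some ordering of each set of $p+2$ elements of $W$.
\end{lemma}

\begin{proof}
(a) Divide a complete run into phases, each ending with an application of (R1). There are $\log(w/b)$ phases. Just before a phase ends, list the $b$ ranked elements of $I$ in the order in which they were ranked. At least $b/2$ of them were ranked during this phase.

Each application of (R2) in the phase gives a pattern that is a subsequence of the list. These patterns have different last elements. By Lemma~\ref{patterns}, there are fewer than $b/4$ such applications. Hence at least $b/4$ elements were handed to the procedure during the phase, and each of them started a new round.

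(b) Let $u'$ and $u''$ be the smallest and the largest elements of the set, and let $(u_1,\ldots,u_p)$ be the pattern on the other elements. Suppose that a state satisfies
\[
x(u_1)<\cdots<x(u_p)<x(u')<x(u'').
\]
Then $s=x(u_p)$ is finite and $s\ge2$. At the end of round $s-1$, the procedure has not terminated, and $u'$ and $u''$ are unranked. So they belong to $I$, and the whole pattern lies in $I$. At that moment, $u_1,\ldots,u_{p-1}$ have increasing finite ranks and $u_p$ is unranked. Thus (R2) is applicable, which is impossible at the end of such a round.
\qed\end{proof}

\subsection{Iteration of the Procedure}

For $L\in\mathbb N$, we define the \emph{iterated procedure} on the set $W^L$ of words. It maintains a \emph{current prefix} $z$, initially empty, with which all unranked words begin. For each current prefix of length less than $L$, it runs a new copy of the basic procedure on the letter following $z$.

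When the iterated procedure is handed a word beginning with $zu$, it hands the letter $u$ to the copy. Whenever the copy ranks a letter $u'$, all words beginning with $zu'$ are ranked in the present round. When the copy terminates with survivor $u$, the current prefix becomes $zu$, and the next copy starts in the next round.

\begin{lemma}\label{iter}
The iterated procedure lasts $L(b/4)\log(w/b)$ rounds and avoids some ordering of each set of $p+2$ words.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{proc}(a), since one word is still unranked when the last copy terminates. Let $A$ be a set of $p+2$ words, and let $z$ be their longest common prefix. We consider two cases.

(a) Two words $v,v'\in A$ begin with the same prefix $zu$, where $u\in W$. Choose $v''\in A$ that does not begin with $zu$. If a state has $x(v)\ne x(v')$, then $zu$ has been the current prefix. When it became current, $v''$ was ranked and $v$ was not, so $x(v'')<x(v)$. Therefore any ordering of $A$ that begins with $v,v',v''$ is avoided.

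(b) The letters following $z$ in the words from $A$ are distinct. Order these letters as in Lemma~\ref{proc}(b), and order $A$ accordingly. If $z$ has not been the current prefix, then the state is constant on $A$. Otherwise, the ranks of the words compare exactly as the ranks of their letters do in a state of the copy run for $z$. This remains true if one of the letters is the survivor, because its word is ranked later than all the others or not at all. So the ordering is avoided.
\qed\end{proof}

\begin{proof}[of Proposition~\ref{lower}]
Put $p=\min\{m-2,\lfloor\sqrt n\rfloor\}$ and $\Phi=m^2\log(1+n/m^2)$. Note that $\Phi\le n/\ln2$.

Let $p\ge128$. Choose $b$ as in (\ref{par}), so that $16b\le p^2\le n$. Let $w$ be the largest power of two not exceeding $\min\{n,b^2\}$. Then $w$ also satisfies (\ref{par}). Put $L=\lfloor\log_wn\rfloor\ge1$ and $t=L(b/4)\log(w/b)$. Let $T=T(P,t)$, where $P$ is the iterated procedure. This table has $w^L\le n$ columns. By Lemmas~\ref{rank} and \ref{iter}, $h^a\le1$ on $[T]$, $h^d(T)>t$, and no set of $p+2$ columns is evasive. Since $p+2\le m$, no set of $m$ columns is evasive.

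If $n<b^2$, then $w>n/2$ and $\log(w/b)\ge\frac12\log(n/b)$. If $n\ge b^2$, then $w=b^2$ and $L\log(w/b)\ge\frac14\log n$. In both cases,
\[
t\ \ge\ \frac b{16}\log\frac nb\ \ge\ \frac{p^2}{512}\log\frac{16n}{p^2}.
\]
If $p=m-2$, then $p\ge m/2$ and $16n/p^2\ge1+n/m^2$, so $t\ge\Phi/2048$. If $p=\lfloor\sqrt n\rfloor$, then $t\ge n/512\ge\Phi/2048$.

Let $p<128$. Take $W=\{0,1\}$ and $L=\lfloor\log n\rfloor$. In place of the basic procedure, iterate the procedure that ranks the letter it is handed and terminates with the other letter as the survivor. The result lasts $L$ rounds. Any three words fall under case (a) in the proof of Lemma~\ref{iter}, so some ordering of them is avoided. By Lemma~\ref{rank}, the corresponding table has no evasive triple, satisfies $h^a\le1$ on its closure, and has depth at least $L+1\ge\log(n+1)$. This is $\Omega(\Phi)$ with an absolute constant, since now $m<130$ or $n<128^2$.
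\qed\end{proof}

\section{Gap Between Constant and Logarithmic Depth}\label{S6}

A set $X$ of rows of a table is called \emph{$j$-simple} if $D(X,A)\le j$ for every set $A$ of at most $2^j$ columns. A $0$-simple set consists of one row.

\begin{proposition}\label{gap}
If $\Delta(T)$ is $j$-simple, then $h^d(T)\le4(j+2)^4$.
\end{proposition}

\begin{lemma}\label{step}
Let $j\ge1$ and let $X$ be $j$-simple. There is a tree of depth at most $16(j+1)^3$ that splits $X$ into $(j-1)$-simple parts.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the family of all sets of at most $2^{j-1}$ columns. For $A,B\in\mathcal A$, write $A\to B$ if $D(Y,B)\le j-1$ for every $Y\subseteq X$ on which all columns from $A$ are constant.

For any $A,B\in\mathcal A$, possibly equal, we have $A\to B$ or $B\to A$. This is clear if $D(X,A\cup B)=0$. Otherwise, take the column $v\in A\cup B$ given by Lemma~\ref{basic}(b), and assume by symmetry that $v\in A$. If all columns from $A$ are constant on $Y\subseteq X$, then
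\[
D(Y,B)=D(Y,A\cup B)\le D(X,A\cup B)-1\le j-1.
\]
So $A\to B$.

Consequently, two independent samples $A,B$ from any distribution on $\mathcal A$ satisfy $A\to B$ with probability at least $1/2$. Hence, against any distribution of $B$, some fixed $A$ achieves probability at least $1/2$. By the minimax theorem, there is a distribution $\pi$ on $\mathcal A$ such that
\begin{equation}\label{mm}
\pi\{A:A\to B\}\ge1/2\quad\text{for every }B\in\mathcal A.
\end{equation}

Give each column $v$ the weight $\pi\{A:v\in A\}$. The total weight is at most $2^{j-1}$. Since $j+1\le2^j$, no set of $j+1$ columns is evasive on $X$. Apply Lemma~\ref{halving} with $m=j+1$ successively $j+1$ times. We obtain a tree of depth at most $16(j+1)^3$ whose parts $Y$ satisfy $\mu(Y)\le1/4$.

For such a part, a set $A$ drawn from $\pi$ contains a column that is not constant on $Y$ with probability at most $1/4$. By (\ref{mm}), for each $B\in\mathcal A$ there is a set $A$ with $A\to B$ all of whose columns are constant on $Y$. Hence $D(Y,B)\le j-1$.
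\qed\end{proof}

\begin{proof}[of Proposition~\ref{gap}]
Repeated application of Lemma~\ref{step} identifies the row with at most $16(2^3+\cdots+(j+1)^3)\le4(j+2)^4$ queries.
\qed\end{proof}

\section{Proofs of Theorems \ref{th1}, \ref{th2}, and \ref{th3}}\label{S7}

\begin{proof}[of Theorem~\ref{th1}]
Part (a) follows from Lemma~\ref{basic}(c) and Proposition~\ref{upper}. For (b), let $\C$ be the union, over all $n$, of the closures of the tables given by Proposition~\ref{lower}. The four operations create no evasive set of $m$ columns, so $\U_\C(m)<m$. The other properties follow directly from that proposition.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{th2}]
Let $\U_\C(n_0)\le\log n_0$ and $j=\lfloor\log n_0\rfloor$. Then $\U_\C(2^j)\le j$, so $\Delta(T)$ is $j$-simple for every $T\in\C$. Proposition~\ref{gap} gives the first claim.

Suppose that (a) and (c) both fail. By the first claim, $\U_\C(n)>\log n$ for all $n\ge1$. In particular, $\U_\C(1)=1$, so $\U_\C(m)<m$ for some $m\ge2$. By Theorem~\ref{th1}(a), $\U_\C(n)=O(\log n)$. Thus (b) holds. The three statements are clearly incompatible with one another.
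\qed\end{proof}

\begin{proof}[of Theorem~\ref{th3}]
The proof that every t-pair has one of the types $T_1,\ldots,T_7$ consists of Lemmas 1--6, Proposition 1, and Sect.~7 of \cite{OM}. Besides general facts about functions, it uses only the inequalities $\psi^a\le\psi^d\le\psi^i$ and constructions inside the closure of a single table. It does not use a common bound on the alphabets, so it applies to our t-pairs without change.

For a limited measure, duplication of columns makes $\psi^i$ unbounded, which excludes $T_1$. The types $T_2,T_3,T_5,T_6,T_7$ are realized with the depth by \cite[Theorem 2]{OM}. Let $\C$ be the union of the closures of the tables from Example~\ref{ex}. Then $h^a\le1$ on $\C$ and $\U_\C(n)=n$. So $\U^{ai}_{\C h}$ has type $\alpha$ and $\U^{di}_{\C h}$ has type $\gamma$, and $(\C,h)$ has type $T_4$.

Now let $(\C,\psi)$ be a limited t-pair of type $T_3$. Then $\psi^d$ is unbounded on $\C$, and there is an integer $M\ge1$ such that $\U^{di}_{\C\psi}(n)\ge n$ implies $n\le M$.

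Let $A$ be a nonempty evasive set in a table from $\C$. Its columns have distinct attributes. Keep only these columns, order them so as to minimize $\psi^i$, and give different rows disjoint sets of decisions. Denote the resulting table by $T'$. Every deterministic tree for $T'$ has a path containing all its attributes, since otherwise the removal of repeated queries would give depth less than $|A|$. Deleting the repeated letters along this path shows that $\psi^d(T')\ge\psi^i(T')$. Hence
\[
|A|\le\psi^i(T')\le M.
\]

Thus $\U_\C(M+1)<M+1$. Also, $\psi(f)\le M$ for the attribute $f$ of any nonconstant column, because such a column forms an evasive set. Constant columns need not be queried, so
\[
h^d(T)\le\psi^d(T)\le Mh^d(T)+\psi(\lambda)\quad\text{for all }T\in\C.
\]
It follows that $\U_\C$ is unbounded, and $\U_\C(n)=\Theta(\log n)$ by Theorem~\ref{th2}. For $n\ge M$, the value $\U_\C(\lfloor n/M\rfloor)$ is attained on a table without constant columns, and this table has $\psi^i\le n$. Since also $h^i\le\psi^i$, we obtain
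\[
\U_\C(\lfloor n/M\rfloor)\le\U^{di}_{\C\psi}(n)\le M\,\U_\C(n)+\psi(\lambda),
\]
which proves the last claim.
\qed\end{proof}

\section{Proof of Theorem \ref{th4}}\label{S8}

We keep the notation of the theorem and put $\theta=2+K/\Lambda$.

\begin{lemma}\label{ku}
$H(r,k,n)\le4r\Lambda+3rK/\log\theta$.
\end{lemma}

\begin{proof}
Let $T$ be a table from the definition of $H(r,k,n)$. By duplicating columns, we may assume that it has exactly $n$ columns. Put $\rho=r\ln(en/r)$. By Lemma~\ref{basic}(d), each row is determined by its entries in some $r$ columns. So there are at most $\binom nrk^r\le k^re^\rho$ rows.

Order the columns uniformly at random and query them in this order, skipping those whose entries are already determined. Fix a row $x$, and let $q(x)$ be the number of queries made for it. Let $A_j$ be the set of the first $j$ columns. The $j$th column is queried exactly when some row agrees with $x$ on $A_{j-1}$ but not on $A_j$. In that case, it belongs to the set $B$ given by Lemma~\ref{basic}(d) for $x$ and $A_j$.

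Given $A_j,\ldots,A_n$, it is already decided which of the later columns are queried, and the $j$th column is uniform in $A_j$. So it is queried with conditional probability at most $\min\{1,r/j\}$. These bounds sum to at most $\rho$. Therefore
\[
\mathbb E\,\theta^{q(x)}\le\prod_{j=1}^n\bigl(1+(\theta-1)\min\{1,r/j\}\bigr)\le e^{(\theta-1)\rho}.
\]
Hence some order of the columns satisfies $\sum_x\theta^{q(x)}\le k^re^{\theta\rho}$. Since $\log(en/r)\le2\Lambda$, for this order and every row $x$,
\[
q(x)\log\theta\le rK+2r\theta\Lambda=4r\Lambda+3rK.
\]
It remains to note that $\log\theta\ge1$.
\qed\end{proof}

\begin{lemma}\label{kl}
$H(r,k,n)=\Omega(r\Lambda)$ and $H(r,k,n)=\Omega(\min\{n,rK/\log\theta\})$.
\end{lemma}

\begin{proof}
The \emph{product} of several tables on disjoint sets of attributes has as rows all concatenations of their rows, with disjoint sets of decisions. By Lemma~\ref{basic}(d), bounds on $h^a$ over the closures add up under products. The depth needed to identify a row of the product is at least the sum of the corresponding depths for the factors, since an adversary can play optimally in each factor separately.

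Put $\ell=\lfloor n/r\rfloor$. Then $r\ell\ge n/2$ and $\Lambda\le\log(4\ell)\le2\log(\ell+1)$. The threshold table with $\ell$ columns has $h^a\le2$ on its closure, and identifying its row takes at least $\log(\ell+1)$ queries. The product of $\lfloor r/2\rfloor$ copies proves the first bound.

For the second bound, put $b=\lceil\theta\rceil^2$ and consider the following ranking procedure $P$ on $\ell$ elements. Before each round, it splits the unranked elements, by a fixed rule, into $b$ possibly empty groups whose sizes differ by at most one. It then ranks the group containing the element it is handed.

If $u$ and $u'$ are the numbers of unranked elements before and after a round, then
\[
u'+b\ge(u+b)(1-1/b)\ge(u+b)4^{-1/b}.
\]
So $P$ lasts $t$ rounds whenever $t<(b/2)\log(1+\ell/b)$. Put
\[
s=\min\Bigl\{\frac b2\log\Bigl(1+\frac\ell b\Bigr),\ \frac K{\log b}\Bigr\},\qquad t=\max\{\lfloor s\rfloor-1,0\}.
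\]
The table $T(P,t)$ has at most $2b^t\le k$ rows, so its entries are less than $k$. By Lemma~\ref{rank}, it has $h^a\le1$ on its closure and depth at least $t+1\ge s/2$. The product of $r$ copies gives $H(r,k,n)\ge rs/2$.

It remains to estimate $s$. If $\ell\le b$, then $b\log(1+\ell/b)\ge\ell$. If $\ell>b$, then
\[
\Lambda/2\le\log(\ell+1)\le\log b+\log(1+\ell/b)\le2\sqrt b\,\log(1+\ell/b),
\]
and hence $b\log(1+\ell/b)\ge\sqrt b\,\Lambda/4\ge K/4$. Also, $\log b\le4\log\theta$. Thus $s\ge\frac18\min\{\ell,K/\log\theta\}$, and the second bound follows.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{th4}]
Combine Lemmas~\ref{ku} and \ref{kl} with the inequality $H(r,k,n)\le n$.
\qed\end{proof}

\begin{remark}
An inclusion-minimal set of columns that distinguishes a row from all other rows is evasive. Therefore $\U_\C(m)<m$ implies $h^a<m$ on $\C$. If, in addition, $\C\subseteq\M_k(F)$, then Lemma~\ref{ku} gives $\U_\C(n)=O(m\log(kn))$. So, for all sufficiently large $m$, no class with a bounded alphabet has the properties stated in Theorem~\ref{th1}(b).
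\end{remark}

\section{Conclusions}\label{S9}

We have determined what a common alphabet contributes to the classification in \cite{OM}. Without it, limited t-pairs acquire exactly one new type, and bounded nondeterministic depth no longer forces logarithmic deterministic depth. The worst-case deterministic depth is nevertheless still bounded, logarithmic, or equal to the number of columns. Saving one query on $m\ge3$ columns guarantees depth of order $m^2\log(1+n/m^2)$, and no smaller order can be guaranteed. We did not optimize the absolute constants, and we do not know whether the exponent $4$ in Theorem~\ref{th2} can be lowered to $1$.

\begin{thebibliography}{99}

\bibitem{CAL}
Cohn, D., Atlas, L., Ladner, R.: Improving generalization with active learning. Mach. Learn. \textbf{15}(2), 201--221 (1994)

\bibitem{DM}
Durdymyradov, K., Moshkov, M.: A local approach to studying the time and space complexity of deterministic and nondeterministic decision trees. arXiv:2311.17306 (2023)

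\bibitem{Ha}
Hammersley, J.M.: A few seedlings of research. In: Proc. Sixth Berkeley Symposium on Mathematical Statistics and Probability, vol.~1, pp. 345--394 (1972)

\bibitem{H24}
Hanneke, S.: The star number and eluder dimension: elementary observations about the dimensions of disagreement. In: COLT 2024. PMLR, vol.~247, pp. 2308--2359 (2024)

\bibitem{HS}
Hanneke, S., Shaeiri, A.: Shattering, stars, and thresholds. arXiv:2612.37345 (2026)

\bibitem{HY}
Hanneke, S., Yang, L.: Minimax analysis of active learning. J. Mach. Learn. Res. \textbf{16}, 3487--3602 (2015)

\bibitem{HLNT}
Harutyunyan, A., Le, T.N., Newman, A., Thomass\'e, S.: Coloring tournaments: from local to global. J. Comb. Theory, Ser. B \textbf{138}, 166--171 (2019)

\bibitem{KM}
Karpovsky, M.G., Milman, V.D.: Coordinate density of sets of vectors. Discrete Math. \textbf{24}, 177--184 (1978)

\bibitem{M05a}
Moshkov, M.: Comparative analysis of deterministic and nondeterministic decision tree complexity. Local approach. Trans. Rough Sets \textbf{4}, 125--143 (2005)

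\bibitem{M05}
Moshkov, M.: Time complexity of decision trees. Trans. Rough Sets \textbf{3}, 244--459 (2005)

\bibitem{OM}
Ostonov, A., Moshkov, M.: Comparative analysis of deterministic and nondeterministic decision trees for decision tables from closed classes. arXiv:2304.10594 (2023). Journal version: Entropy \textbf{26}(6), 519 (2024). Statement numbers refer to the arXiv version

\bibitem{OM2}
Ostonov, A., Moshkov, M.: Comparison of deterministic and nondeterministic decision trees for decision tables with many-valued decisions from closed classes. arXiv:2312.01116 (2023)

\bibitem{Se}
Seidel, R.: Small-dimensional linear programming and convex hulls made easy. Discrete Comput. Geom. \textbf{6}, 423--434 (1991)

\bibitem{St}
Steele, J.M.: Existence of submatrices with all possible columns. J. Comb. Theory, Ser. A \textbf{24}, 84--88 (1978)

\bibitem{ZRL}
Zhou, J., Rong, H., Lin, C.: When membership queries match the cost of coding. arXiv:2612.49698

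\end{thebibliography}
\end{document}
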